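\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}

\newcommand{\OA}{\texttt{APMSqueeze}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\nn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GT}{\mathcal{G}_T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\OA{} without Bounded Errors:\\
Shared Momentum Makes Two-Way Compression as Cheap as One-Way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\OA{}, also known as 1-bit Adam, compresses the momentum on its way to the server, compresses it again on its way back, and overwrites every worker's momentum with the result. Its convergence theorem assumes that the errors in this feedback loop stay bounded. We remove that assumption without changing the algorithm. Our theorem holds for every momentum parameter $\beta<1$ and all $\alpha$-contractive compressors, even if they contract only on average over the run, and it needs no bound on the gradients. The feedback turns out to help. For fixed $\beta>0$, compressing in both directions costs a factor $1/\alpha$, as it does in one direction, whereas the known bounds for DoubleSqueeze and EF21-BC pay $1/\alpha^2$. We show that the compression terms in our rate are sharp for this algorithm, and that the $T^{-2/3}$ term disappears when the workers use independent scaled unbiased compressors. The analysis rests on an exact energy identity, by which the workers and the server perform inexact block coordinate descent on one quadratic.
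\end{abstract}

\section{Introduction}

Training large models on many devices is often limited by communication. To combine compression with Adam, \citet{apm} introduced \OA{}, later developed as 1-bit Adam \citep{onebit}. After a short Adam warm-up, the method freezes the preconditioner and runs momentum SGD with error-compensated compression in both directions. Their main theorem gives the rate
\begin{equation}\label{eq:old}
O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T\Big)
\end{equation}
for $n$ workers and $T$ rounds, provided that all compression errors are bounded by a constant $\epsilon$.

This proviso leaves a gap. The errors of Top-$k$ and of scaled sign compression grow with their input, and the input contains the earlier errors. Assuming that they are bounded amounts to assuming that the algorithm is stable. For DoubleSqueeze \citep{double} one can bound the workers' errors first and the server's error afterwards, losing a factor $1/\alpha$ each time. In \OA{} the server's output returns to the workers' compressors with weight $\beta$. The same argument then closes only if $\beta$ is of order $\alpha^2$ or less, while the value used in practice is $\beta=0.9$. This raises the question: \emph{Does \OA{} converge without a bound on its errors, and at what cost?}

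We show that it does, for every $\beta<1$. Moreover, returning the server's output to the workers is exactly what saves the second factor $1/\alpha$.

\medskip\noindent{\bf (Contributions)} Table~\ref{tab} compares the following results with earlier work.
\begin{itemize}
\item We prove convergence of unmodified \OA{} under a condition that contains both the bounded-error assumption and all contractive compressors (Theorem~\ref{thm:main}). Both compression terms in the resulting rate are sharp (Theorem~\ref{thm:lower}).
\item If the workers use independent scaled unbiased compressors, the $T^{-2/3}$ term vanishes, whichever contractive compressor the server uses (Theorem~\ref{thm:indep}).
\item Applied to increments of a local momentum, the same communication scheme handles arbitrarily heterogeneous data. It replaces the product of the uplink and downlink factors in EF21-BC \citep{bells} by their maximum (Theorem~\ref{thm:track}).
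\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rates with compression in both directions. There is no preconditioner, and the smoothness, the initialization and $\beta\in[\frac12,1)$ are treated as constants. The data dissimilarity is $\zeta$. All rows after the first use $\alpha$-contractive compressors.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method & Conditions & Terms beyond $\sigma/\sqrt{nT}$\\
\midrule
\OA{} \citep{apm} & errors at most $\epsilon$ & $(\epsilon/T)^{2/3}+1/T$\\
DoubleSqueeze, in \citet{neo} & gradients at most $B$ & $(B/(\alpha^2T))^{2/3}+1/T$\\
EF21-BC \citep{bells} & $\sigma=0$ & $1/(\alpha^2T)$\\
NEOLITHIC \citep{neo} & $\zeta<\infty$, many rounds per step & $1/(\alpha T)$, up to logarithms\\
\midrule
\OA{}, Corollary~\ref{cor} & $\zeta<\infty$ & $((\sqrt\alpha\,\sigma+\zeta)/(\alpha T))^{2/3}+1/(\alpha T)$\\
\OA{}, Theorem~\ref{thm:indep} & $\zeta<\infty$, Assumption~\ref{ass:indep} & $\zeta/\sqrt{\alpha nT}+1/(\alpha T)$\\
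Tracking form, Theorem~\ref{thm:track} & smooth $f_i$ & $\sqrt{\sigma/\alpha}\,T^{-3/4}+1/(\alpha T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Problem Setting} The $n$ workers seek a stationary point of
\[
f(x)=\avg f_i(x),\qquad x\in\mathbb R^d,
\]
and worker $i$ can draw stochastic gradients of $f_i$. We fix $\Delta>0$ with $f(x_0)-\inf f\le\Delta$.

\paragraph{Notations and definitions}
\begin{itemize}
\item For a positive definite matrix $A$, $\ip xy_A=x^\top Ay$ and $\|x\|_A^2=\ip xx_A$.
\item A bar is an average over the workers: $\bar a_t=\avg a_t^i$.
\item $\nn a_A^2=\frac1T\sum_{t=0}^{T-1}\avg\E\|a_t^i\|_A^2$. For a sequence without a worker index, the average over $i$ is omitted. This is a Hilbert norm, and $\nn a_A^2=\nn{\bar a}_A^2+\nn{a-\bar a}_A^2$.
\item $\beta\in[0,1)$ is the momentum parameter, and $b=1-\beta$.
\item $\lesssim$ hides absolute constants only.
\end{itemize}

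\section{Related Work}

\paragraph{Communication-Efficient Distributed Learning:}
A compressor $C$ is $\alpha$-contractive if $\E\|C(u)-u\|^2\le(1-\alpha)\|u\|^2$ for all $u$. For this class, $L$-smooth $f_i$, $n\ge2$ and $T\ge\alpha^{-2}$, \citet{neo} prove the lower bound $\Omega(\sqrt{L\Delta\sigma^2/(nT)}+L\Delta/(\alpha T))$ for zero-respecting algorithms. Their method NEOLITHIC attains it up to logarithms by spending $\tilde O(1/\alpha)$ rounds and samples on each model update; see also \citet{he}. \citet{efp} decouple the two directions when the uplink is unbiased.

\paragraph{Error-Compensated Compression:}
Error compensation is due to \citet{seide}. We use the virtual iterates of \citet{stich}, and we absorb gradient-dependent errors into the descent inequality as \citet{sk} do. Two-way versions with bounded gradients pay $1/\alpha^2$ \citep{double,zheng,neo}. EF21-BC needs no gradient bound, but its rate $O(1/(\alpha_w\alpha_sT))$ contains the product of the workers' and the server's parameters \citep{bells}. \citet{liec} reach the one-way rate with a different algorithm that periodically synchronizes without compression. The double momentum in our Section~\ref{sec:track} comes from the one-way method EF21-SGD2M of \citet{mom}. Compressors with both a relative and an absolute error appear, for example, in \citet{nassif}.

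\paragraph{Adam and Compressed Momentum:}
The main theorems for 1-bit Adam \citep{onebit} and 0/1 Adam \citep{zeroone} keep the bounded-error assumption. The latter paper also discusses a variant of its algorithm under a weaker condition. \citet{gmc} feed a global momentum to the workers' compressors, with no second compressor at the server. The closest work on the stability question is that of \citet{moay}, who bounds the error buffer when a compressed momentum is fed back, and who also considers contraction along the trajectory. That bound concerns one compression stage given by a projection onto a cone, and its time-uniform form needs bounded gradients and a decaying buffer. We know of no earlier bound for the two-stage loop of \OA{} with general contractive compressors and arbitrary $\beta$.

\section{\OA{} Algorithm}

We first recall the algorithm, then describe the structure behind the analysis, and then give a variant for heterogeneous data.

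\subsection{The Compression Stage}

We condition on the warm-up and count time from its end. Thus $x_0$ and the positive definite preconditioner $V=\operatorname{diag}(1/\sqrt{v_{T_w}})$ are fixed, where $v_{T_w}$ is Adam's last second-moment estimate. Algorithm~\ref{alg} is the update analysed in the supplement of \citet{apm}. Their gather-scatter implementation is the case in which the compressors act chunk by chunk. As in their proof, the momentum starts at zero; Section~\ref{sec:pmain} also covers a nonzero start. We call lines 4 and 5 the \emph{link}. Its inputs are the $g_t^i$ and its output is $m_t$.

\begin{algorithm}[h]
\caption{\OA{} after the warm-up \citep{apm}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize}: $x_0$, $V$, learning rate $\gamma$, and $\delta_{-1}^i=e_{-1}=m_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE {\bf (Worker $i$)} Draw a stochastic gradient $g_t^i$ of $f_i$ at $x_t$.
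\STATE {\bf (Worker $i$)} Form $u_t^i=\delta_{t-1}^i+\beta m_{t-1}+b\,g_t^i$, send its compression $c_t^i$, and keep $\delta_t^i=u_t^i-c_t^i$.
\STATE {\bf (Server)} Form $w_t=e_{t-1}+\bar c_t$, broadcast its compression $m_t$, and keep $e_t=w_t-m_t$.
\STATE {\bf (All workers)} $x_{t+1}=x_t-\gamma Vm_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Link as Coordinate Descent}\label{sec:cd}

Let $G_t^i$, $P_t^i$ and $M_t$ be the running sums of $g_t^i$, $c_t^i$ and $m_t$. Summing the updates gives
\[
u_t^i=\beta M_{t-1}+bG_t^i-P_{t-1}^i,\qquad w_t=\bar P_t-M_{t-1}.
\]
Now consider the quadratic
\[
Q_t(P^1,\dots,P^n,M)=\avg\Big(b\|P^i-G_t^i\|^2+\beta\|P^i-M\|^2\Big).
\]
The vector $u_t^i$ is the step from $P_{t-1}^i$ to the minimizer of $Q_t$ in the block $P^i$. Likewise, $w_t$ is the step from $M_{t-1}$ to the minimizer in the block $M$. A contractive compressor therefore achieves a fraction $\alpha$ of the best possible decrease in its block. Since the workers and the server decrease the \emph{same} function, their losses do not multiply. At $\beta=0$, which is DoubleSqueeze, $Q_t$ does not depend on $M$ and this structure is lost.

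\subsection{Tracking Form}\label{sec:track}

Fix $\eta\in(0,1]$ and start all sequences at zero. In the \emph{tracking form}, worker $i$ computes
\[
r_t^i=(1-\eta)r_{t-1}^i+\eta g_t^i,\qquad h_t^i=(1-\eta)h_{t-1}^i+\eta r_t^i.
\]
It feeds $h_t^i-h_{t-1}^i$, in place of $g_t^i$, to the link with $\beta=\frac12$. All workers then set $M_t=M_{t-1}+m_t$ and $x_{t+1}=x_t-\gamma VM_t$. Each step still uses one sample per worker and one compressed message in each direction.

\section{Theoretical Analysis}

We state the assumptions, the main theorem and its consequences, and then the complementary results. All proofs are in the Supplementary. As in \citet{apm}, the quantity to be bounded is
\[
\GT=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_V^2 .
\]

\begin{assumption}\label{ass}
The problem and the compressors satisfy the following conditions.
\begin{enumerate}
\item {\bf Lipschitz gradient:} $\|\nabla f(x)-\nabla f(y)\|_V\le L\|x-y\|_{V^{-1}}$ for all $x,y$.
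\item {\bf Bounded variance:} Given the history before round $t$, the noises $\xi_t^i=g_t^i-\nabla f_i(x_t)$ are independent and centered, with $\E\|\xi_t^i\|_V^2\le\sigma^2$.
\item {\bf Bounded dissimilarity:} $\avg\|\nabla f_i(x)-\nabla f(x)\|_V^2\le\zeta^2$ for all $x$.
\item {\bf Contraction on average:} The messages have finite second moments. For some $\alpha\in(0,1]$, $\epsilon\ge0$ and fixed matrix $W$ with $V\preceq W\preceq\kappa V$,
\begin{equation}\label{eq:comp}
\nn\delta_W^2\le(1-\alpha)\nn u_W^2+\epsilon^2,\qquad
\nn e_W^2\le(1-\alpha)\nn w_W^2+\epsilon^2 .
\end{equation}
\end{enumerate}
\end{assumption}

The smoothness and variance assumptions of \citet{apm}, with Euclidean constants $L_0$ and $\sigma_0$, imply items 1--3 with $L=V_{\max}L_0$ and $\sigma^2=\zeta^2=V_{\max}\sigma_0^2$. Here $V_{\max}$ and $V_{\min}$ denote the extreme diagonal entries of $V$. Their bounded-error assumption, in the second-moment form used by their proof, gives item 4 with $\alpha=1$ and $W=V$.

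Item 4 allows biased, correlated and history-dependent compressors. Any $\alpha$-contractive compressor $C$ satisfies it with $\epsilon=0$, $W=V_{\max}I$ and $\kappa=V_{\max}/V_{\min}$. The rescaled compressor $u\mapsto V^{-1/2}C(V^{1/2}u)$ has the same communication cost and gives $\kappa=1$. If the workers and the server have different parameters, $\alpha$ is the smaller one. On chunks of length $\ell$ we have these examples.
\begin{itemize}
\item Top-$k$ has $\alpha=k/\ell$.
\item The 1-bit message $s\operatorname{sign}(u)$, with signs in $\{\pm1\}$, has squared error $\|u\|^2-\ell s(2\mu-s)$, where $\mu=\|u\|_1/\ell$. The scale $s=\mu$, which preserves the $\ell_1$ magnitude, gives $\alpha=1/\ell$.
\item The scale $s=\|u\|/\sqrt\ell$, which preserves the $\ell_2$ magnitude, has squared error $2(1-\mu/s)\|u\|^2$. It satisfies \eqref{eq:comp} with $\epsilon=0$ if, in each direction, the $\|u\|^2$-weighted mean of $\mu/s$ over the run is at least $(1+\alpha)/2$. If this scale is capped at $3\mu/2$, then $\alpha=3/(4\ell)$ is always valid.
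\end{itemize}

The bounds involve three quantities:
\[
\theta=\max\{\sqrt\beta,\alpha\},\qquad
\tau=\frac1{\alpha b\theta},\qquad
\Gamma^2=\frac1{\theta^2}\Big(\frac{\kappa\sigma^2}{\alpha}+\frac{\kappa\zeta^2}{\alpha^2}+\frac{\epsilon^2}{\alpha b^2}\Big).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $K=400$. For every $\beta\in[0,1)$ and $\gamma>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\big(1-\gamma L-K\kappa\tau^2\gamma^2L^2\big)\,\GT
\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}
+K\gamma^2L^2\Big(\frac{\kappa\tau\sigma^2}{n}+\Gamma^2\Big).
\end{equation}
\end{theorem}

Tuning the learning rate turns this inequality into a rate.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the choice
$\gamma=\big(2\sqrt K\kappa\tau L+\sigma\sqrt{LT/(n\Delta)}+(L^2\Gamma^2T/\Delta)^{1/3}\big)^{-1}$
gives
\begin{equation}\label{eq:rate}
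\GT\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\Gamma}{T}\Big)^{2/3}+\frac{\kappa\tau L\Delta}{T}.
\end{equation}
\end{corollary}

We draw three consequences.
\begin{itemize}
\item ({\bf The original rate is a special case}) If $\alpha=1$, the averages $\bar u_t,\bar c_t,\bar\delta_t$ form a one-worker run that satisfies Assumption~\ref{ass} with variance $\sigma^2/n$ and $\zeta=0$. Corollary~\ref{cor} for that run gives \eqref{eq:old}.
\item ({\bf Linear speedup without bounded errors}) For contractive compressors $\epsilon=0$, and no hypothesis on the trajectory remains. The leading term does not depend on $\alpha$, $\beta$, $\kappa$ or $\zeta$.
\item ({\bf Comparison to DoubleSqueeze}) At $\beta=0$ we have $\tau=1/\alpha^2$. For fixed $\beta>0$, $\theta$ is of constant order and $\tau$ is of order $1/\alpha$. The leading term then dominates after $O(n^3/\alpha^4)$ rounds, or $O(n^3/\alpha^2)$ rounds if $\zeta=0$. The figure for DoubleSqueeze in \citet[Table 1]{neo} is $O(n^3/\alpha^8)$.
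\end{itemize}

The middle term of \eqref{eq:rate} arises because the workers' errors may all point in the same direction. Independent randomization prevents this.

\begin{assumption}\label{ass:indep}
Given the history and $u_t^1,\dots,u_t^n$, the messages $c_t^i$ are independent, with $\E c_t^i=\alpha u_t^i$ and $\E\|c_t^i\|_W^2\le\alpha\|u_t^i\|_W^2$.
\end{assumption}

\begin{theorem}\label{thm:indep}
Under Assumptions~\ref{ass} and~\ref{ass:indep} with $\epsilon=0$, Theorem~\ref{thm:main} and Corollary~\ref{cor} hold with $K=5600$ and with $\Gamma^2/n$ in place of $\Gamma^2$. For $\beta\ge\frac12$, the tuned learning rate gives
\[
\GT\lesssim\sqrt{\frac{L\Delta(\sigma^2+\zeta^2/\alpha)}{nT}}+\frac{\kappa L\Delta}{\alpha(1-\beta)T}.
\]
\end{theorem}

Assumption~\ref{ass:indep} holds for $\alpha$ times any unbiased compressor of relative variance at most $1/\alpha-1$. It also holds, with some $\alpha\ge2/\pi$, for the $\ell_1$-scaled sign in a uniformly random orthonormal basis \citep{drive}, applied to chunks of equal length. Use that compressor in its rescaled form and take $\beta=0.9$. Then \OA{} sends one bit per coordinate plus one scalar per chunk, and it achieves $\GT\lesssim\sqrt{L\Delta(\sigma^2+\zeta^2)/(nT)}+L\Delta/T$. This is \eqref{eq:old} without its middle term and without its bounded-error assumption.

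Under Assumption~\ref{ass} alone, no constant learning rate improves either of the last two terms of \eqref{eq:rate}.

\begin{theorem}\label{thm:lower}
Let $V=W=I$, $\kappa=1$, $0<\alpha\le\frac12\le\beta<1$, and let $n$ be even.
\begin{enumerate}
\item[(a)] There is an instance satisfying Assumption~\ref{ass} for every $T$, with $\sigma=\zeta=\epsilon=0$, on which every $\gamma>0$ gives
\[
\sum_{t\ge0}\|\nabla f(x_t)\|^2\ge\frac{3L\Delta}{4\alpha(1-\beta)}.
\]
\item[(b)] Let $\sigma,\zeta,\epsilon\ge0$ be not all zero. There is a $T_0$, independent of $n$ and $\gamma$, such that for every $T\ge T_0$ and $\gamma>0$ some instance satisfying Assumption~\ref{ass} has
\[
\GT\ge\frac1{3000}\Big(\frac{L\Delta\Gamma}{T}\Big)^{2/3}.
\]
\end{enumerate}
\end{theorem}

The tracking form avoids the $T^{-2/3}$ term for all contractive compressors, and it needs no bound on the dissimilarity.

\begin{theorem}\label{thm:track}
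Suppose that every $f_i$ satisfies item 1 of Assumption~\ref{ass}, and that items 2 and 4 hold with $\epsilon=0$. Let $B_0^2=\avg\|\nabla f_i(x_0)\|_V^2$ and
\[
\eta=\min\Big\{\frac{\alpha}{40\sqrt\kappa},\ \Big(\frac{nL\Delta}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{\alpha^2L\Delta}{\kappa\sigma^2T}\Big)^{1/4}\Big\},\qquad\gamma=\frac{\eta}{10L}.
\]
Then the tracking form satisfies
\[
\GT\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}
+\Big(\frac{\kappa\sigma^2}{\alpha^2}\Big)^{1/4}\Big(\frac{L\Delta}{T}\Big)^{3/4}
+\frac{\sqrt\kappa\,(L\Delta+B_0^2)}{\alpha T}.
\]
\end{theorem}

With $V=W=I$ and exact gradients, this is $O(1/(\min\{\alpha_w,\alpha_s\}T))$, against $O(1/(\alpha_w\alpha_sT))$ for EF21-BC. Apart from the initialization term $B_0^2$, the first and last terms match the lower bound of \citet{neo} with no logarithmic factor.

\section{Conclusions}

The shared momentum of \OA{} makes the workers and the server descend one quadratic. This yields convergence for every momentum parameter without a bounded-error assumption, with sharp compression terms, and it brings the cost of two-way compression down to that of one-way compression.

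The results have three limits. The uncapped $\ell_2$-scaled sign is not contractive, so it is covered only when it satisfies \eqref{eq:comp} along the run. The instance in Theorem~\ref{thm:lower}(b) uses a time-dependent compressor, and a particular compressor such as Top-$k$ may behave better. Finally, with noisy gradients and many workers, the middle terms of Corollary~\ref{cor} and Theorem~\ref{thm:track} can exceed the logarithmic overhead of the multi-round method NEOLITHIC.

\newpage
\noindent{\Huge Supplementary}

\section{Proof of the Energy Identity and the Link Bound}

In this section the link has arbitrary square-integrable inputs $g_t^i$, and all norms and inner products are those of $W$. Define the part of the input not yet delivered, after and before the broadcast of round $t$:
\[
z_t=\sum_{j=0}^t(\bar g_j-m_j),\qquad q_t=z_t+m_t=z_{t-1}+\bar g_t .
\]
The gap between $Q_t$ of Section~\ref{sec:cd} and its minimum at the end of round $t$ is
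\[
H_t=\avg\|\delta_t^i+\beta m_t\|^2+\beta b\|z_t\|^2 .
\]
We take this formula as the definition of $H_t$, so $H_t\ge0$ and $H_{-1}=0$. It serves as a storage function in the sense of \citet{willems}.

\begin{lemma}\label{lem:energy}
For arbitrary messages $c_t^i$ and $m_t$,
\begin{equation}\label{eq:z}
bq_t=\bar\delta_t+w_t,\qquad
bz_t=\bar\delta_t+e_t+\beta m_t=\bar\delta_t+\beta w_t+be_t,
\end{equation}
and
\begin{multline}\label{eq:energy}
H_t-H_{t-1}+\avg\big(\|u_t^i\|^2-\|\delta_t^i\|^2\big)+\beta\big(\|w_t\|^2-\|e_t\|^2\big)\\
=\avg\big(2b\ip{u_t^i}{g_t^i}-b^2\|g_t^i\|^2\big)+\beta b\big(2\ip{q_t}{\bar g_t}-\|\bar g_t\|^2\big).
\end{multline}
\end{lemma}

\begin{proof}
The identity $bz_t=\bar\delta_t+e_t+\beta m_t$ holds at $t=-1$. If it holds at $t-1$, then
\[
\bar\delta_t+w_t=\bar u_t+e_{t-1}=bz_{t-1}+b\bar g_t=bq_t .
\]
Subtracting $bm_t$ and using $w_t=e_t+m_t$ gives both formulas for $bz_t$. This proves \eqref{eq:z}.

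Next expand $H_t$, using $z_t=q_t-m_t$, $\beta^2+\beta b=\beta$ and $bq_t-\bar\delta_t=w_t$:
\begin{align*}
H_t&=\avg\|\delta_t^i\|^2+\beta b\|q_t\|^2+\beta\|m_t\|^2-2\beta\ip{bq_t-\bar\delta_t}{m_t}\\
&=\avg\|\delta_t^i\|^2+\beta b\|q_t\|^2+\beta\big(\|e_t\|^2-\|w_t\|^2\big).
\end{align*}
By the definitions of $u_t^i$ and $q_t$, we also have $H_{t-1}=\avg\|u_t^i-bg_t^i\|^2+\beta b\|q_t-\bar g_t\|^2$. Subtracting gives \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:link}
Let \eqref{eq:comp} hold and write $g_t^i=a_t^i+\xi_t^i$. Suppose that $a_t^i$ is determined by the history before round $t$ and that, given this history, the $\xi_t^i$ are independent and centered with $\E\|\xi_t^i\|^2\le s^2$. Alternatively, suppose that $\xi=0$ and $s=0$, with no condition on $a$. Put $G=\nn{\bar a}$, $\nu=\nn{a-\bar a}$ and
\[
S=\tau^2G^2+\frac{\tau s^2}{n}+\frac1{\theta^2}\Big(\frac{s^2}{\alpha}+\frac{\nu^2}{\alpha^2}+\frac{\epsilon^2}{\alpha b^2}\Big).
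\]
Then $\nn u^2\le13b^2\theta^2S$ and $\nn z^2\le377S$.
\end{lemma}

\begin{proof}
We use twice the following consequence of Young's inequality, for $Y,A,N\ge0$:
\begin{equation}\label{eq:young}
\alpha Y\le A\sqrt Y+N\quad\Longrightarrow\quad Y\le A^2/\alpha^2+2N/\alpha .
\end{equation}
Let $X=\nn u^2+\beta\nn w^2+\epsilon^2$.

\emph{Step 1: the compressor inputs.} Take expectations in \eqref{eq:energy} and average over $t<T$. By \eqref{eq:comp} and $H_{T-1}\ge0=H_{-1}$, the left side is at least $\alpha X-3\epsilon^2$. The noise assumption gives
\[
\E\ip{u_t^i}{\xi_t^i}=b\,\E\|\xi_t^i\|^2,\qquad
\E\ip{q_t}{\bar\xi_t}=\E\|\bar\xi_t\|^2\le s^2/n,
\]
as well as $\E\|g_t^i\|^2\ge\E\|\xi_t^i\|^2$ and $\E\|\bar g_t\|^2\ge\E\|\bar\xi_t\|^2$. By Cauchy--Schwarz, therefore,
\[
\alpha X\le2b\nn u(G+\nu)+2\beta b\nn q\,G+N,\qquad N=b^2s^2+\frac{\beta bs^2}{n}+3\epsilon^2 .
\]
Since $\nn{\bar\delta}^2\le\nn u^2+\epsilon^2$, \eqref{eq:z} and Cauchy--Schwarz give
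\[
\beta b\nn q\le\beta\nn{\bar\delta}+\beta\nn w\le\sqrt{\beta^2+\beta}\,\sqrt X\le(\beta+\tfrac12)\sqrt X .
\]
Hence $\alpha X\le(3G+2b\nu)\sqrt X+N$. By \eqref{eq:young} and $\beta\le\theta$,
\begin{equation}\label{eq:X}
X\le\frac{13(G^2+b^2\nu^2)}{\alpha^2}+\frac{2N}{\alpha}\le13b^2\theta^2S .
\end{equation}
This proves the first claim.

\emph{Step 2: the server.} We claim that $\nn w^2+\epsilon^2\le19X/\theta^2$. If $\theta=\sqrt\beta$, this follows from $\beta(\nn w^2+\epsilon^2)\le X$. For $\theta=\alpha$, use $e_{t-1}=w_t-\bar c_t$, $e_{-1}=0$ and $\nn{\bar c}\le\nn u+\nn\delta\le2\sqrt X$ to get
\[
\alpha\nn w^2-\epsilon^2\le\nn w^2-\nn e^2
\le\frac1T\sum_{t=0}^{T-1}\E\big(\|w_t\|^2-\|e_{t-1}\|^2\big)
\le2\nn w\,\nn{\bar c}\le4\sqrt X\,\nn w .
\]
By \eqref{eq:young}, $\nn w^2\le16X/\alpha^2+2\epsilon^2/\alpha$. The claim follows because $\epsilon^2\le X$.

\emph{Step 3: the undelivered input.} Both $\nn w^2$ and $\nn e^2$ are at most $\nn w^2+\epsilon^2$. The last formula in \eqref{eq:z} therefore gives
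\[
b\nn z\le\sqrt X+\sqrt{\nn w^2+\epsilon^2}\le(1+\sqrt{19})\sqrt X/\theta .
\]
Since $(1+\sqrt{19})^2<29$, \eqref{eq:X} yields $\nn z^2\le377S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

\begin{proof}
The messages are square-integrable, so the iterates and the stochastic gradients are too. Define $y_t=x_t-\gamma Vz_{t-1}$. Then $y_0=x_0$ and $y_{t+1}=y_t-\gamma V\bar g_t$, and $y_t$ is determined before round $t$. Items 1 and 2 of Assumption~\ref{ass} give
\[
\E f(y_{t+1})\le\E f(y_t)-\gamma\,\E\ip{\nabla f(y_t)}{\nabla f(x_t)}_V
+\frac{\gamma^2L}{2}\Big(\E\|\nabla f(x_t)\|_V^2+\frac{\sigma^2}{n}\Big).
\]
Moreover,
\[
2\ip{\nabla f(y_t)}{\nabla f(x_t)}_V
\ge\|\nabla f(x_t)\|_V^2-\|\nabla f(x_t)-\nabla f(y_t)\|_V^2
\ge\|\nabla f(x_t)\|_V^2-\gamma^2L^2\|z_{t-1}\|_V^2 .
\]
Summing over $t<T$ and using $z_{-1}=0$ and $V\preceq W$, we obtain
\begin{equation}\label{eq:descent}
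(1-\gamma L)\,\GT\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\nn z_W^2 .
\end{equation}
Apply Lemma~\ref{lem:link} with $a_t^i=\nabla f_i(x_t)$ and $s^2=\kappa\sigma^2$. Since $W\preceq\kappa V$, we have $G^2\le\kappa\GT$ and $\nu^2\le\kappa\zeta^2$. Thus
\begin{equation}\label{eq:S}
S\le\kappa\tau^2\GT+\frac{\kappa\tau\sigma^2}{n}+\Gamma^2 .
\end{equation}
Substituting $\nn z_W^2\le400S$ into \eqref{eq:descent} proves \eqref{eq:main}.
\end{proof}

\paragraph{Nonzero initial momentum} If $m_{-1}\ne0$ is kept from the warm-up, start the recursion $z_t=z_{t-1}+\bar g_t-m_t$ at $z_{-1}=\beta m_{-1}/b$. Lemma~\ref{lem:energy} is unchanged, and $H_{-1}=\beta^2\|m_{-1}\|_W^2/b$. Step 1 of Lemma~\ref{lem:link} gains the term $H_{-1}/T$, which is covered by increasing $\epsilon^2$ by $\|m_{-1}\|_W^2/(bT)$. In \eqref{eq:descent}, $\nn z_W^2$ gains the term $\|z_{-1}\|_W^2/T$, which is then at most $S$. So Theorem~\ref{thm:main} holds with this larger $\epsilon$ and with $\Delta\ge f(y_0)-\inf f$.

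\section{Proof of Corollary~\ref{cor}}

\begin{proof}
The learning rate satisfies $\gamma L\le1/(2\sqrt K\kappa\tau)$, and $\kappa,\tau\ge1$. So the factor on the left of \eqref{eq:main} is at least $1-\frac1{40}-\frac14>\frac12$, and $K\kappa\tau\gamma^2L^2\le\sqrt K\gamma L/2$. Therefore
\[
\GT\lesssim\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\Gamma^2 .
\]
Expanding $1/\gamma$ in the first term gives the three terms of \eqref{eq:rate}. The bounds $\gamma\sigma\le\sqrt{n\Delta/(LT)}$ and $\gamma^3L^2\Gamma^2\le\Delta/T$ show that the other two terms are at most $\sqrt{L\Delta\sigma^2/(nT)}$ and $(L\Delta\Gamma/T)^{2/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}

\begin{proof}
We apply Lemma~\ref{lem:link} twice. The first application is that of Section~\ref{sec:pmain}. It gives $\nn u_W^2\le13b^2\theta^2S$, with $S$ bounded by \eqref{eq:S}.

The averages $\bar u_t,\bar c_t,\bar\delta_t$, together with the server, form a one-worker link with input $\bar g_t$ and the same $z_t$. By Assumption~\ref{ass:indep}, $\bar\delta_t$ has conditional mean $(1-\alpha)\bar u_t$ and conditional variance at most $\alpha n^{-2}\sum_i\|u_t^i\|_W^2$. Hence
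\[
\nn{\bar\delta}_W^2\le(1-\alpha)\nn{\bar u}_W^2+\frac{13\alpha b^2\theta^2S}{n}.
\]
This link thus satisfies \eqref{eq:comp} with the last term in the role of $\epsilon^2$. Its noise variance is at most $\kappa\sigma^2/n$, and it has $\nu=0$. The second application gives
\[
\nn z_W^2\le400\Big(\kappa\tau^2\GT+\frac{\kappa\tau\sigma^2}{n}+\frac{\kappa\sigma^2}{\alpha\theta^2n}+\frac{13S}{n}\Big)
\le5600\Big(\kappa\tau^2\GT+\frac{\kappa\tau\sigma^2}{n}+\frac{\Gamma^2}{n}\Big).
\]
Together with \eqref{eq:descent} this is the stated version of \eqref{eq:main}, and the proof of Corollary~\ref{cor} applies unchanged.

Finally, let $R=\sqrt{L\Delta(\sigma^2+\zeta^2/\alpha)/(nT)}$. The middle term of the rate is
\[
\Big(\frac{L\Delta\Gamma}{\sqrt n\,T}\Big)^{2/3}
=R^{2/3}\Big(\frac{\kappa L\Delta}{\alpha\theta^2T}\Big)^{1/3}
\le R+\frac{\kappa L\Delta}{\alpha\theta^2T},
\]
and $\theta^2\ge\frac12$ when $\beta\ge\frac12$.
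\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In all the instances below the server does not compress, so $e_t=0$.

\begin{proof}[Proof of (a)]
Let $f_i(x)=Lx^2/2$ on $\mathbb R$, with exact gradients and $Lx_0^2/2=\Delta$. Every worker sends $\alpha u_t^i$, which is an $\alpha$-contractive rule. Put $p=\alpha b\le\frac14$, $r=1-p$, $k=\gamma Lp$ and $a=1+r-k$. Then $m_t=rm_{t-1}+pLx_t$, so
\[
x_{t+1}=ax_t-rx_{t-1},\qquad x_{-1}=x_0 .
\]
We may assume that $P=\sum_{t\ge0}x_t^2$ is finite. Let $R=\sum_{t\ge0}x_tx_{t-1}$. Multiplying the recursion by $x_t$ and summing gives $(1+r)R=aP+x_0^2$.

The quantity $I_t=x_t^2-ax_tx_{t-1}+rx_{t-1}^2$ satisfies $I_{t+1}=rI_t$ and $I_0=kx_0^2$. Summing it gives $(1+r)P-aR+rx_0^2=kx_0^2/p$. Eliminating $R$,
\[
k(2+2r-k)P=\Big(\frac{2rk}{p}+p(1+r)\Big)x_0^2 .
\]
The left side is at most $4kP$. Hence $L^2P\ge rL^2x_0^2/(2p)=rL\Delta/p\ge3L\Delta/(4p)$.
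\end{proof}

\begin{proof}[Proof of (b)]
Let $\omega=(L\Delta/(\Gamma^2T))^{1/3}$, so that
\[
\omega^2\Gamma^2=\frac{L\Delta}{\omega T}=\Big(\frac{L\Delta\Gamma}{T}\Big)^{2/3}.
\]
Take $T$ large enough that $\omega\le\alpha b$ and $T\sin\omega\ge2$.

\emph{Case 1: $\gamma L<\omega$.} Use exact gradients, no compression, and $f_i(x)=\lambda x^2/2$, where $\lambda=L/(2\omega T)\le L$ and $x_0=\sqrt{2\Delta/\lambda}$. Since $\gamma\lambda T\le\frac12$, induction gives $0\le m_t\le\lambda x_0$ and $x_0\ge x_t\ge(1-\gamma\lambda t)x_0\ge x_0/2$ for $t<T$. So $\GT\ge\lambda\Delta/2=L\Delta/(4\omega T)$.

\emph{Case 2: $\gamma L\ge\omega$.} On $\mathbb R^2$, let $f_i(x)=\frac L2x_{[1]}^2+(-1)^i\zeta x_{[2]}$ and start at the origin. Add independent noises $\pm\sigma$, with equal probabilities, to the second coordinate of the gradients. Items 1--3 of Assumption~\ref{ass} hold. Put
\[
\rho^2=\frac{b^2\theta^2\Gamma^2}{350},\qquad A=\frac{\rho\,\omega}{bL},\qquad \chi_t=A\sin(\omega t).
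\]
Every worker sends $(\chi_t-\chi_{t+1})/\gamma$ in the first coordinate, and $\alpha$ times its input in the second. The first coordinate of $x_t$ is then $\chi_t$. Since $\frac1T\sum_{t<T}\sin^2(\omega t)\ge\frac12-\frac1{2T\sin\omega}\ge\frac14$ and $\theta^2\ge\frac12$,
\[
\GT\ge\frac{L^2A^2}{4}\ge\frac{\omega^2\Gamma^2}{2800}.
\]
It remains to verify \eqref{eq:comp} for the workers. We treat the coordinates separately.

In the first coordinate, all workers have the same $u_t$ and $\delta_t$. We have $|m_t|\le A\omega/\gamma\le AL\le\alpha\rho$ and $z_t=L\sum_{j\le t}\chi_j+\chi_{t+1}/\gamma$. As $|\sum_{j\le t}\sin(\omega j)|\le1/\sin(\omega/2)\le\pi/\omega$, it follows that $b|z_t|\le(\pi+1)\rho$. By \eqref{eq:z}, $|\delta_t|\le5\rho$. Since $u_t=\delta_t+m_t$,
\begin{equation}\label{eq:excess}
\delta_t^2-(1-\alpha)u_t^2\le\alpha\delta_t^2+2|\delta_t||m_t|\le35\alpha\rho^2
=\frac{b^2\sigma^2+b^2\zeta^2/\alpha+\epsilon^2}{10}.
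\end{equation}

In the second coordinate $\delta_t^i=(1-\alpha)u_t^i$, so
\begin{equation}\label{eq:slack}
\avg\big((1-\alpha)(u_t^i)^2-(\delta_t^i)^2\big)\ge\frac\alpha2\cdot\avg(u_t^i-\bar u_t)^2 .
\end{equation}
The deviation $p_t^i=u_t^i-\bar u_t$ obeys $p_t^i=(1-\alpha)p_{t-1}^i+b((-1)^i\zeta+\xi_t^i-\bar\xi_t)$. Therefore
\[
\E(p_t^i)^2=\frac{b^2\zeta^2}{\alpha^2}\big(1-(1-\alpha)^{t+1}\big)^2
+\frac{b^2\sigma^2(1-1/n)}{2\alpha-\alpha^2}\big(1-(1-\alpha)^{2t+2}\big).
\]
The limit is at least $b^2(\zeta^2/\alpha^2+\sigma^2/(4\alpha))$. So, once $T$ exceeds a threshold depending only on $\alpha$, the expected time average of the left side of \eqref{eq:slack} is at least $(b^2\sigma^2+b^2\zeta^2/\alpha)/10$. Combining this with \eqref{eq:excess} gives $\nn\delta^2-(1-\alpha)\nn u^2\le\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:track}}

\begin{proof}
Norms in this proof are those of $V$. For sequences that vanish at negative times, define the commuting operators
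\[
(\Phi a)_t=\sum_{j=0}^t\eta(1-\eta)^{t-j}a_j,\qquad(Da)_t=a_t-a_{t-1}.
\]
We need four facts about them.
\begin{enumerate}
\item[(i)] $\nn{\Phi a}\le\nn a$, because the kernel of $\Phi$ is nonnegative and sums to one.
\item[(ii)] $\nn{\Phi a}^2\le\eta\nn a^2$ if $a$ is supported at $t=0$ or is a martingale difference sequence, because the squares of the kernel sum to at most $\eta$.
\item[(iii)] $\nn{D\Phi a}\le2\eta\nn a$, because $(D\Phi a)_t=\eta(a_t-(\Phi a)_{t-1})$.
\item[(iv)] $\nn{(I-\Phi^2)a}\le\frac2\eta\nn{\Phi Da}$, because $I-\Phi^2=\frac{1-\eta}{\eta}(I+\Phi)\Phi D$.
\end{enumerate}

Let $a_t^i=\nabla f_i(x_t)$, so that $h=\Phi^2(a+\xi)$. For $t\ge1$ we have $\|(Da^i)_t\|\le\gamma L\|M_{t-1}\|$, and smoothness gives $\|\bar a_0\|^2\le2L\Delta$. Split off the term at $t=0$ and use (i) and (ii):
\[
\nn{\Phi Da}^2\le2\gamma^2L^2\nn M^2+\frac{2\eta B_0^2}{T},\qquad
\nn{\Phi D\bar a}^2\le2\gamma^2L^2\nn M^2+\frac{4\eta L\Delta}{T}.
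\]
The input of the link is $Dh=\Phi(\Phi Da)+D\Phi(\Phi\xi)$. By (i)--(iii),
\[
\nn{Dh}^2\le4\gamma^2L^2\nn M^2+\frac{4\eta B_0^2}{T}+8\eta^3\sigma^2 .
\]
Here $z_t=\bar h_t-M_t$. Apply Lemma~\ref{lem:link} in its form with $s=0$ to the whole input $Dh$. Then $S\le\tau^2\nn{Dh}_W^2$, and $\tau^2\le8/\alpha^2$ because $\beta=\frac12$. Hence $\nn z^2\le3200\kappa\alpha^{-2}\nn{Dh}^2$.

Now $M-\bar a=-z+\Phi^2\bar\xi-(I-\Phi^2)\bar a$. The bounds above, with (ii) and (iv), give
\[
\nn{M-\bar a}^2\le\Big(\frac{38400\kappa\gamma^2L^2}{\alpha^2}+\frac{24\gamma^2L^2}{\eta^2}\Big)\nn M^2+C\mathcal R,
\]
where $C$ is an absolute constant and
\[
\mathcal R=\frac{L\Delta}{\eta T}+\frac{\eta\sigma^2}{n}+\frac{\kappa\eta^3\sigma^2}{\alpha^2}+\frac{\kappa\eta B_0^2}{\alpha^2T}.
\]
Since $\gamma L=\eta/10\le\alpha/(400\sqrt\kappa)$, the coefficient of $\nn M^2$ is at most $0.48$, which is less than $1-\gamma L$.

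Smoothness applied to the step $x_{t+1}=x_t-\gamma VM_t$ gives
\[
f(x_{t+1})\le f(x_t)-\frac\gamma2\|\bar a_t\|^2-\frac\gamma2(1-\gamma L)\|M_t\|^2+\frac\gamma2\|M_t-\bar a_t\|^2 .
\]
Take expectations and sum over $t<T$. The terms in $\nn M^2$ have a negative total coefficient, so $\GT\le2\Delta/(\gamma T)+C\mathcal R\lesssim\mathcal R$. Substituting the chosen $\eta$ gives the stated bound.
\end{proof}

\end{document}
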